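# Buffered Gradient Temporal Difference Learning: The Data Efficiency of LSTD from Õ(d) Stored Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares TD (LSTD) needs no step-size and is unaffected by the conditioning of the features, but it stores a $d\times d$ matrix. Subquadratic methods such as accelerated gradient TD approximate that matrix. We show that this plan fails in general: even on-policy, with two active features per state, a good preconditioner takes $\Omega(d^2)$ bits. We then show that the goal can still be reached. A one-pass algorithm that stores $\tilde O(d)$ transitions solves the LSTD equations to within their sampling noise, up to logarithmic factors and the mixing time. The guarantee holds for every stationary mixing stream, on- or off-policy, with no assumption on rank, conditioning, horizon or feature size. Storage is therefore nearly linear whenever the features are sparse or computed from a small state. Under bounded leverage the algorithm attains the optimal $d/n$ rate up to the same factors, and with a warm start it is asymptotically equivalent to LSTD.

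## 1 Introduction

Evaluating a policy with $d$ linear features amounts to solving a system $Aw=b$ that is seen only through sampled transitions. The two classical ways of doing so trade storage against data.

TD and gradient TD methods (Sutton 1988; Sutton et al. 2009) keep $O(d)$ numbers. With variance reduction, TD attains the instance-optimal leading error term (Li, Lan, and Pananjady 2023). However, the amount of data needed before that term dominates grows with the horizon and with the condition number of the features. LSTD (Bradtke and Barto 1996) is invariant to linear changes of the features, and has error bounds at every sample size, on- or off-policy (Amortila et al. 2026). It keeps $d^2$ numbers.

Several methods aim between the two. iLSTD (Geramifard, Bowling, and Sutton 2006) saves computation but not storage. Random projections (Ghavamzadeh et al. 2010) and truncated LSTD (Gehring, Pan, and White 2016) save storage but change the solution. Accelerated gradient TD (ATD; Pan, White, and White 2017) avoids this bias by using a low-rank approximation of $A$ only as a preconditioner. Its analysis concerns the expected update, and its speed-up relies on $A$ being nearly low rank. Its authors ask which other approximations could be used. Memory lower bounds are known even for regression (Dagan, Kur, and Shamir 2019; Sharan, Sidford, and Valiant 2019), but they use dense, incompressible features. With tile coding and similar representations, a transition takes far fewer than $d$ numbers to store.

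In this paper we keep the principle of ATD, that compressed data should serve as a preconditioner, and stop approximating $A$. The resulting algorithm, buffered gradient TD (BTD), (1) stores $\tilde O(d)$ transitions at any horizon and stream length, (2) has a finite-sample guarantee of the same form as LSTD's, assuming only stationarity and mixing, (3) has no step-size to tune, and (4) extends to dense features of effective dimension $k$, where on independent data it needs $\tilde O(dk)$ storage and computation. To our knowledge, no earlier TD method combines nearly linear storage with such a guarantee.

## 2 Background and Problem Formulation

At step $t$ the agent observes features $x_t\in\mathbb R^d$, a reward $r_t$, a discount $\gamma_{t+1}$ and next features $x_{t+1}$. Write
$$z_t=x_t-\gamma_{t+1}x_{t+1},\qquad \delta_t(w)=r_t-z_t^\top w .$$
Let $e_t\in\mathbb R^d$ be the eligibility trace, including any importance weights. For on-policy TD(0), $e_t=x_t$. We call $(e_t,z_t,r_t)$ a *transition*, and we use no relation between its parts. Let $s$ bound the number of nonzeros in $e_t$ and $z_t$.

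With $A=\mathbb E[ez^\top]$, $b=\mathbb E[er]$ and $C=\mathbb E[ee^\top]$, the mean squared projected Bellman error is
$$\mathrm{MSPBE}(w)=\|b-Aw\|^2_{C^\dagger}.$$
For a set $D$ of time steps, $\hat A,\hat b,\hat C$ and $\mathrm{MSPBE}_D$ are the sample versions. LSTD solves $\hat Aw=\hat b$.

**Assumption 1.** The transitions are stationary and mix at a known integer time scale $\tau$. That is, the joint law of the transitions up to time $t$ and those from time $t+j$ on is within total variation $2^{-\lfloor j/\tau\rfloor}$ of the product of its marginals.

Independent transitions have $\tau=1$. Stationary uniformly ergodic chains qualify, with $\lambda=0$ or with truncated traces.

**Notation.** For $P\succeq0$ let $\|h\|_P^2=h^\top Ph$ and $\|v\|^2_{P^\dagger}=\sup_h(2h^\top v-h^\top Ph)$. The latter equals $v^\top P^\dagger v$ on the range of $P$ and is infinite elsewhere. It decreases in $P$, and it is at most $1$ exactly when $vv^\top\preceq P$. The definition gives
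$$\Big\|\sum_t a_te_t\delta_t\Big\|^2_{(\sum_t a_te_te_t^\top)^\dagger}\le\sum_t a_t\delta_t^2\qquad(a_t\ge0).\tag{1}$$

We write $X\approx Y$ for $Y/2\preceq X\preceq2Y$. The stream has length $n$, and $\ell=\lceil c_0\log(nd)\rceil$ for a large absolute constant $c_0$. The symbol $\lesssim$ hides absolute constants and $\tilde O$ hides powers of $\ell$. *With high probability* (w.h.p.) means with failure probability at most $(nd)^{-10}$. Costs are counted in exact arithmetic.

## 3 Algorithm derivation

ATD updates $w\leftarrow w+B\,\delta_t(w)e_t$, where $B$ is a compact approximation of $A^{-1}$. In general no compact $B$ is a good approximation, whatever its form.

**Proposition 1.** *For large $d$ there is a family of on-policy TD(0) problems, with $\gamma=1-d^{-2}$ and at most two active features per state, such that any encoding of matrices $B$ with $\|I-BA\|_2\le1/2$ uses $\Omega(d^2)$ bits on some member.*

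The proof, in Appendix A, places the information in the skew-symmetric part of $A$. The two covariances $C$ and $\Sigma_z=\mathbb E[zz^\top]$ have no such part. Each can be approximated by $\tilde O(d)$ weighted transitions, so we ask what can be done with these alone.

Suppose $Aw^\star=b$, and consider the undamped gradient TD flow
$$\dot w=\Sigma_z^{-1}A^\top h,\qquad \dot h=C^{-1}(b-Aw),\qquad h(0)=0 .$$
It conserves $\|w-w^\star\|^2_{\Sigma_z}+\|h\|_C^2$. Start it at the minimizer of $\mathbb E[\delta(w)^2]$. That point is biased, but by the Pythagorean theorem $\|w(0)-w^\star\|^2_{\Sigma_z}\le\mathbb E[\delta(w^\star)^2]$. Integrating the second equation shows that the average $\bar w$ over $[0,T]$ satisfies
$$\mathrm{MSPBE}(\bar w)=\|h(T)\|_C^2/T^2\le\mathbb E[\delta(w^\star)^2]/T^2 .$$
No eigenvalue of $A$ appears, and $T=\sqrt{n/d}$ reaches the level of the sampling noise. Since $|h^\top A\Delta|\le\|h\|_C\|\Delta\|_{\Sigma_z}$, the flow can be discretized with a universal step-size.

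The remaining difficulty is rare transitions, which can make the sampled updates arbitrarily noisy. We let a transition enter the updates only if it lies in an ellipsoid spanned by stored transitions. The others are absorbed into the preconditioners.

**Setup.** A *cold start* uses $y_t=r_t$. A *warm start* from a fixed $w_0$ uses $y_t=z_t^\top w_0$. Put
$$\zeta_t=(z_t,y_t),\qquad v_t=(e_t,\zeta_t),\qquad\theta_w=(-w,1),\qquad\tilde\delta_t(w)=\zeta_t^\top\theta_w .$$
For a cold start, $\tilde\delta_t=\delta_t$.

By default $\eta=0$ and $k=2d+1$. For nearly low-rank features one may instead take $\eta>0$ and an integer $k\ge1$ with
$$\operatorname{tr}\big(\Sigma(\Sigma+\eta I)^{-1}\big)\le k\le2d+1,\qquad\Sigma=\mathbb E[vv^\top].$$

Let $D$ be the stream without its first and last $\lfloor n/\ell\rfloor$ steps. Put $m=\lfloor n/(\tau\ell^4)\rfloor$ and $\nu=m/|D|$. *Draws* are transitions from the two end pieces, taken $\tau\ell$ steps apart and at least $\tau\ell$ steps from $D$. Each piece supplies at least $m\ell^2-2$ draws, and we use $O(m\ell)$.

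Subscripts $e$ and $\zeta$ denote diagonal blocks. We write $\operatorname{est}(v;K)$ for a sketched estimate of $\|v\|^2_{K^\dagger}$ that is correct within a factor $2$. Appendix B implements these estimates and Steps 1–3.

**Algorithm BTD.**

1. *Gate.* From the first $m\ell$ draws choose a core of at most $20k\ell$, and set $K=\eta mI+\sum_{\rm core}vv^\top$. This defines a set $G$ with
$$vv^\top\preceq K\ \text{ for all }v\in G,\qquad p:=\Pr(v\notin G)\le80k\ell/m.\tag{2}$$

2. *Covariances.* Add $\tilde O(k)$ weighted draws from the first piece to each of $K_e$ and $K_\zeta$, to obtain
$$P_0\approx\bar P:=K_e+m\mathbb E[1_Gee^\top],\qquad Q_0\approx\bar Q:=K_\zeta+m\mathbb E[1_G\,\omega\,\zeta\zeta^\top],\tag{3}$$
where $\omega=\frac18\operatorname{est}(e;P_0)+\frac{k}{2m}$.

3. *Main pass.* Over $D$, accumulate $g=\nu\sum_De_t(r_t-y_t)$. Compress the transitions outside $G$ into $H\approx\nu\sum_{D\setminus G}v_tv_t^\top$. Set $P=P_0+H_e$ and $Q=Q_0+H_\zeta$. Let $Z$ be the leading $d\times d$ block of $Q$, and let $q(w)=\theta_w^\top Q\theta_w$.

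4. *Updates.* Let $T=\lceil\sqrt{8m/k}\rceil$. For a batch $\mathcal B$ of $\lceil256m/T\rceil$ fresh draws from the last piece, define
$$\Phi_{\mathcal B}(w,h)=\Big(Z^\dagger\frac m{|\mathcal B|}\sum_{\mathcal B\cap G}z\,e^\top h,\ \ P^\dagger\Big[g+\frac m{|\mathcal B|}\sum_{\mathcal B\cap G}e\,\tilde\delta(w)\Big]\Big).$$
Start from $w\in\arg\min q$ and $h=0$. Repeat $T$ times, with fresh batches,
$$(w',h')=(w,h)+\tfrac1T\Phi_{\mathcal B}(w,h),\qquad(w,h)\leftarrow(w,h)+\tfrac1T\Phi_{\mathcal B'}(w',h').$$
The average of the points $w'$ is a candidate. Produce $\ell$ independent candidates and return the one, $\hat w$, with the best validation score (defined in the proof of Lemma 1).

## 4 Convergence of BTD

Let $R(w)=\max_{t\le n}|\tilde\delta_t(w)|$. Let $\hat C_0$ be the average of $ee^\top$ over the $m\ell$ draws of Step 1, and put $\bar C=(\hat C+\hat C_0)/2$. Like $\hat C$, this is an unbiased estimate of $C$ whenever $C$ exists.

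**Theorem 1.** *Under Assumption 1, if $n\ge\tau k\ell^4$, then with probability at least $1-1/n$,*
$$\|\hat b-\hat A\hat w\|^2_{(\bar C+\eta I)^\dagger}\le\tilde O(1)\cdot\inf_w\Big\{\mathrm{MSPBE}_D(w)+\frac{\tau k}{n}R(w)^2+\eta\,(1+\|w\|^2)\Big\}.$$
*On the same event, with $\bar k=\min(\tau k,d)$, BTD stores $\tilde O(\bar k)$ weighted transitions and $\tilde O(d)$ other numbers. Its amortized computation per step is $\tilde O\big(s+(d+\bar ks)\sqrt{\tau k/n}\big)$.*

In the default setting no moment of the data needs to exist, $A$ may be singular, and TD may diverge. We first analyze Step 4 under three conditions, and then verify them. Holding $G,P,Q,g$ fixed, define
$$u(w)=g+m\mathbb E[1_G\,e\,\tilde\delta(w)],\qquad F(w)=\|u(w)\|^2_{P^\dagger}+q(w).$$

**Lemma 1.** *Suppose the draws in Step 4 are independent, $g$ is in the range of $P$, and the following hold.*

- *Condition I: $m\mathbb E[1_Gee^\top]\preceq2P$, and $zz^\top\preceq Z$ on $G$.*
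- *Condition II: $m\mathbb E[1_G\|e\|^2_{P^\dagger}\tilde\delta(w)^2]\le128\,q(w)$ for all $w$.*
- *Condition III: $k\mathbb E[1_Gzz^\top]\preceq4Z$.*

*Then $F(\hat w)\lesssim\min_wF(w)$ w.h.p.*

*Proof.* Let $w^\circ$ minimize $F$, and put $F^\circ=F(w^\circ)$ and $\alpha=1/T$. Use the coordinates $\varepsilon=(Z^{1/2}(w-w^\circ),P^{1/2}h)$. By Condition I, $e$ and $z$ lie almost surely in the ranges of $P$ and $Z$ on $G$. So in these coordinates $\Phi_{\mathcal B}$ equals $S\varepsilon+f+\xi$, where $\xi$ has conditional mean zero and
$$S=\begin{pmatrix}0&M^\top\\-M&0\end{pmatrix},\qquad M=P^{\dagger/2}\,m\mathbb E[1_Gez^\top]\,Z^{\dagger/2},\qquad f=\begin{pmatrix}0\\P^{\dagger/2}u(w^\circ)\end{pmatrix}.$$

Conditions I and III and Cauchy–Schwarz give $\|M\|\le\sqrt{8m/k}$. Hence $\alpha S$ is skew-symmetric with eigenvalues $i\beta$, $|\beta|\le1$. Since $|1+i\beta-\beta^2|^2=1-\beta^2+\beta^4$,
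$$\|I+\alpha S\|\le\sqrt2,\qquad\|I+\alpha S+\alpha^2S^2\|\le1 .$$

By Conditions I and II, a single draw has variance at most $2m\|h\|_P^2+128m\,q(w)$. Also $q(w)\le2q(w^\circ)+2\|w-w^\circ\|_Z^2$. The batch size therefore gives the conditional bound
$$\mathbb E\|\xi\|^2\le T\,\big(q(w^\circ)+\|\varepsilon\|^2\big).$$

One iteration reads
$$\begin{aligned}\varepsilon_j'&=(I+\alpha S)\varepsilon_j+\alpha f+\alpha\xi_j,\\ \varepsilon_{j+1}&=(I+\alpha S+\alpha^2S^2)\varepsilon_j+\alpha(I+\alpha S)f+\alpha^2S\xi_j+\alpha\xi_j'.\end{aligned}$$
Let $X_j=F^\circ+\mathbb E\|\varepsilon_j\|^2$ and $X_j'=F^\circ+\mathbb E\|\varepsilon_j'\|^2$. The noise terms are martingale differences, and $\|f\|^2+q(w^\circ)=F^\circ$. The first line gives $X_j'\le5X_j$. The second gives
$$\mathbb E\|\varepsilon_{j+1}\|^2\le(1+\alpha)\mathbb E\|\varepsilon_j\|^2+(1+\alpha^{-1})2\alpha^2F^\circ+\alpha X_j+\alpha X_j',$$
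so $X_{j+1}\le(1+10\alpha)X_j$. We start at a minimizer of $q$, so $\|\varepsilon_0\|^2=q(w^\circ)-\min q\le F^\circ$. Thus $X_j,X_j'\lesssim F^\circ$ throughout.

Let $\bar\varepsilon$ be the average of the $\varepsilon_j'$, and $\bar w$ the candidate. Summing the updates gives
$$S\bar\varepsilon+f=\varepsilon_T-\varepsilon_0-\alpha\sum_j\xi_j' .$$
The last term has second moment at most $\max_jX_j'$, so the right side has second moment $\lesssim F^\circ$. The lower block of the left side is $P^{\dagger/2}u(\bar w)$. Together with $q(\bar w)\le2q(w^\circ)+2\|\bar\varepsilon\|^2$, this gives $\mathbb EF(\bar w)\lesssim F^\circ$. By Markov's inequality, w.h.p. one of the $\ell$ candidates has $F\lesssim F^\circ$.

To validate a candidate $w$, estimate $u(w)$ by $\tilde u$ from $2048m$ fresh draws. By Condition II, $\|\tilde u-u(w)\|^2_{P^\dagger}\le q(w)/2$ with probability at least $7/8$. In that case $\|\tilde u\|^2_{P^\dagger}+q(w)$ is within a factor $2$ of $F(w)$. The score is the median of $\ell$ such values. W.h.p. all scores are within a factor $2$ of $F$, which proves the lemma. ∎

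We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $X$ be a random $d_1\times d_2$ matrix with $\|X\|\le U$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le V$. The mean $\bar X$ of $N$ independent copies satisfies
$$\|\bar X-\mathbb EX\|\lesssim\sqrt{Va/N}+Ua/N$$
with probability at least $1-(d_1+d_2)e^{-a}$. Taking $a$ to be a small multiple of $\ell$ shows that, for any $m'>0$,
$$U=1,\quad V=32/m',\quad N\ge m'\ell\quad\Longrightarrow\quad m'\|\bar X-\mathbb EX\|\le\tfrac12\ \text{ w.h.p.}\tag{4}$$

*Proof of Theorem 1.* Split $D$ into residue classes modulo $\tau\ell$. Each has at least $m\ell$ members. Apply Assumption 1 once per gap, as in Yu (1994). The early draws together with any one class are then within total variation $n2^{-\ell}$ of an independent sample. Likewise the late draws are within $n2^{-\ell}$ of being independent of each other and of everything earlier. We may therefore argue as if these samples were independent. A sum $\nu\sum_D$ is a convex combination of $m$ times the class means, so bounds proved for each class hold for it.

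By Appendix B, (2), (3) and the approximation in Step 3 hold w.h.p. On $G$ we have $\|e\|_{\bar P^\dagger}\le1$ and $\|\zeta\|_{\bar Q^\dagger}\le1$. The estimate in $\omega$ is within a factor $4$ of $\|e\|^2_{\bar P^\dagger}$, and $m\mathbb E[1_G\|e\|^2_{\bar P^\dagger}]\le k$ by the choice of $k$. Hence
$$\max\Big(\frac{\|e\|^2_{\bar P^\dagger}}{32},\frac k{2m}\Big)\le\omega\le1\ \text{ on }G,\qquad m\mathbb E[1_G\omega]\le k.\tag{5}$$

**Proof for condition I.** We have $2P\succeq\bar P\succeq m\mathbb E[1_Gee^\top]$. On $G$, $\zeta\zeta^\top\preceq K_\zeta\preceq Q$.

**Proof for condition II.** By (5), $\|e\|^2_{P^\dagger}\le64\omega$ on $G$. Also $m\mathbb E[1_G\omega\tilde\delta(w)^2]\le\theta_w^\top\bar Q\theta_w\le2q(w)$.

**Proof for condition III.** By (5), $k\mathbb E[1_G\zeta\zeta^\top]\preceq2\bar Q\preceq4Q$.

**Concentration on $D$.** Condition on Steps 1 and 2. Let $\check e=1_G\bar P^{\dagger/2}e$ and $\check\zeta=1_G\bar Q^{\dagger/2}\zeta$. Apply (4) with $m'=m$ to $\check e\check e^\top$, to $\omega\check\zeta\check\zeta^\top$, and to $X=\check e\check\zeta^\top$. The variance bounds for $X$ follow from $XX^\top\preceq\check e\check e^\top$ and $X^\top X\preceq32\omega\check\zeta\check\zeta^\top$.

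Set $\omega_t=1$ for transitions outside $G$. The first two applications show that
$$P\text{ is within a factor }4\text{ of }K_e+m\hat C,\qquad Q\text{ is within a factor }4\text{ of }K_\zeta+\nu\sum_D\omega_t\zeta_t\zeta_t^\top.\tag{6}$$
In particular $g$ is in the range of $P$, so Lemma 1 applies. The scalar Chernoff bound, with (2) and (5), gives
$$\nu\sum_D\omega_t\le2(k+mp)+1\lesssim k\ell.\tag{7}$$

**From the gated problem to the LSTD equations.** Let $\hat u(w)=m(\hat b-\hat Aw)=g+\nu\sum_De_t\tilde\delta_t(w)$. Then
$$\hat u(w)-u(w)=\Big(\nu\sum_{D\cap G}e_t\zeta_t^\top-m\mathbb E[1_Ge\zeta^\top]\Big)\theta_w+\nu\sum_{D\setminus G}e_t\tilde\delta_t(w).$$
By the third application of (4), the first term has $P^\dagger$-norm at most $\sqrt{q(w)}$. By (1) and Step 3, the second has squared norm at most $2\nu\sum_{D\setminus G}\tilde\delta_t(w)^2\le4q(w)$. So
$$\hat F(w)=\|\hat u(w)\|^2_{P^\dagger}+q(w)$$
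is within a constant factor of $F(w)$, simultaneously for all $w$.

Now (6), (7) and the size of the core bound $\hat F(w)$ from above. With Lemma 1, for every $w$,
$$F(\hat w)+\hat F(\hat w)\lesssim m\,\mathrm{MSPBE}_D(w)+k\ell R(w)^2+\eta m(1+\|w\|^2).\tag{8}$$
Since $K_e\preceq\eta mI+m\ell\hat C_0$, (6) also gives
$$P\preceq8m\ell(\bar C+\eta I).\tag{9}$$
The left side of the theorem is therefore at most $(8\ell/m)\hat F(\hat w)$, and (8) finishes the bound. We used $O(n)$ high-probability events. The costs are counted in Appendix B. ∎

Theorem 1 transfers LSTD's error bars to BTD. Take the default setting, a cold start and independent data. Suppose $\mathbb E[\delta(w^\star)\mid e]=0$, as when the value function is representable, and $|\delta(w^\star)|\le R$. Then $|D|\,\mathrm{MSPBE}_D(w^\star)$ is the squared length of a projection of the noise onto at most $d$ dimensions. It is $\tilde O(dR^2)$ by Hoeffding's inequality. If $\hat A$ is invertible, Cauchy–Schwarz gives, for every $\phi$,
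$$|\phi^\top(\hat w-w^\star)|\le\tilde O\Big(R\,\|\hat A^{-\top}\phi\|_{\bar C}\sqrt{d/n}\Big).$$
Up to logarithms and the use of $\bar C$ for $\hat C$, this is the bound that Amortila et al. (2026, Theorem 2) prove for LSTD itself.

For statements about the true MSPBE we add an assumption that is invariant to linear changes of the features. The algorithm does not need to know its constants.

**Assumption 2.** $C$ and $\Sigma_z$ are invertible, and $\|e\|^2_{C^{-1}},\|z\|^2_{\Sigma_z^{-1}}\le L$ almost surely. There is a $w^\star$ with $Aw^\star=b$ and $|\delta(w^\star)|\le R$ almost surely.

Let $\rho$ be the smallest singular value of $C^{-1/2}A\Sigma_z^{-1/2}$.

**Corollary 1.** *Under Assumptions 1 and 2, in the default setting with $n\ge\tau L\ell^5$, the following hold with probability $1-\tilde O(1/n)$.*

1. *A cold start gives $\mathrm{MSPBE}(\hat w)=\tilde O(\tau LR^2/n)$. If $m\ge\min(dL^2,4L/\rho^2)$, it gives $\mathrm{MSPBE}(\hat w)=\tilde O(\tau dR^2/n)$.*
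2. *Let $w_0$ come from a cold start on an earlier stretch of $\lceil n/\ell\rceil$ transitions, followed by a gap of $\tau\ell$ steps. If $n\ge\tau L\ell^7/\rho^2$, a warm start from $w_0$ gives*
$$\|A(\hat w-w_{\rm LSTD})\|_{C^{-1}}=\tilde O\Big(\frac{\tau d\sqrt L\,R}{\rho\,n}\Big),\qquad w_{\rm LSTD}=\hat A^{-1}\hat b .$$

The proof is in Appendix A. The rate $dR^2/n$ cannot be improved even for $\gamma=0$, where the problem includes estimating $d$ means. The distance in part 2 is $o(n^{-1/2})$, and $D$ contains a $1-o(1)$ fraction of the data. So BTD has the same limiting distribution as LSTD, and the factor $\tau$ and the logarithms affect only the second-order term.

For on-policy TD(0) with constant discount, stationarity gives
$$2\Delta^\top A\Delta=\|\Delta\|_{\Sigma_z}^2+(1-\gamma^2)\|\Delta\|_C^2 .$$
Hence $\rho^2\ge1-\gamma^2$, whatever the features are.

**On the relation to earlier methods.** Most ingredients of BTD are known.

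- Extragradient steps (Korpelevich 1976) were applied to gradient TD by Liu et al. (2015), and preconditioning by $C$ appears in Nedić and Bertsekas (2003).
- The starting point minimizes the squared TD error (Baird 1995), and $F$ has the form of a k-class objective (Theil 1961).
- The warm start is the recentering used in streaming variance reduction (Frostig et al. 2015).
- Step 1 builds an ellipsoidal coreset, as in Woodruff and Yasuda (2022), by collecting violators, as in Clarkson (1995).
- Step 2 is leverage score sampling along a chain of regularizers (Spielman and Srivastava 2011; Kapralov et al. 2014).

What is new is that the two covariances suffice in place of $A$, and that the gate and the weights $\omega$ remove the distributional assumptions. Compressed replay buffers have also been studied empirically (Panahi et al. 2026), with the buffer serving as training data. In BTD the buffer only sets the geometry, so the error keeps falling while the buffer stays nearly the same size.

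## 5 Conclusion and future work

LSTD's statistical guarantee does not require storing $A$, or any approximation of it. About $d$ transitions, up to logarithms, are enough for any conditioning and horizon, on- or off-policy.

Several limits remain. Dense features that are neither compressible nor nearly low rank get no saving in storage. The factor $\tau$ in Theorem 1 is one that LSTD can avoid when the value function is representable. We have not optimized the logarithms, analyzed rounding error or run experiments. A practical version of BTD is the natural next step.

## Appendix A: Remaining proofs

*Proof of Proposition 1.* Choose signs $\sigma_{ij}=\pm1$ for $i<j$, and let $S$ be the skew-symmetric matrix with these entries. The chain has a hub with zero features. At the hub it stays put with probability $1/2$, and otherwise enters the loop of a uniformly random pair $i<j$. That loop visits the states with features
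$$x(\varphi)=\sin\varphi\;\mathbf 1_i+\sigma_{ij}(1-\cos\varphi)\,\mathbf 1_j,\qquad\varphi=2\pi t/d,\quad t=1,\dots,d-1,$$
and returns to the hub. Here $\mathbf 1_i$ is a coordinate vector.

All loop states have the same stationary probability. Over one loop, a Riemann sum gives
$$\sum_tx_t(x_t-\gamma x_{t+1})^\top=-\int_0^{2\pi}x\,\dot x^\top d\varphi+O(1/d)=-\pi\sigma_{ij}(\mathbf 1_i\mathbf 1_j^\top-\mathbf 1_j\mathbf 1_i^\top)+O(1/d),$$
with the error confined to the $\{i,j\}$ block. So $A=c(E-S)$, where $c>0$ does not depend on the signs and $\|E\|_F=O(\sqrt d)\le0.01\|S\|_F$.

Suppose one $B$ works for a nonempty set $\mathcal A$ of sign patterns, and let bars denote averages over $\mathcal A$. By convexity $\|I-B\bar A\|_2\le1/2$. For each member, $A=\bar A(B\bar A)^{-1}BA$, so $\|A\|_F\le3\|\bar A\|_F$. It follows that $\|\bar S\|_F\ge0.32\|S\|_F$, so the mean of $\bar\sigma_{ij}^2$ is at least $0.1$.

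A sign with mean $\bar\sigma$ has entropy at most $\ln2-\bar\sigma^2/2$. By subadditivity of entropy, $\ln|\mathcal A|\le\binom d2(\ln2-0.05)$. Covering all patterns therefore takes at least $\exp(0.05\binom d2)$ different matrices $B$. ∎

*Proof of Corollary 1.* Here $L\ge d$ and $m\ge\lfloor L\ell\rfloor$. Apply matrix Bernstein on each residue class and on the draws of Step 1. W.h.p. $\hat C\approx C$, $\hat C_0\approx C$, the average of $zz^\top$ over $D$ is $\approx\Sigma_z$, and
$$\|(\hat A-A)\Delta\|_{C^{-1}}\le\sqrt{L/m}\,\|\Delta\|_{\Sigma_z}\ \text{ for all }\Delta,\qquad\|\hat b-\hat Aw^\star\|_{C^{-1}}\le R\sqrt{d/m}.\tag{10}$$
The whitened matrices have $U=V=L$. The whitened vector has $U=\sqrt LR$ and $V=dR^2$.

For a cold start, (8) with $w=w^\star$ gives $F(\hat w)+\hat F(\hat w)\lesssim d\ell R^2$. By (9), both $\hat A(\hat w-w^\star)$ and $u(\hat w)/m$ then have $C^{-1}$-norm $\tilde O(R\sqrt{d/m})$. By (5) and (6), the average of $\delta_t(\hat w)^2$ over $D$ is at most $8q(\hat w)/k$. Hence $\|\hat w-w^\star\|_{\Sigma_z}=\tilde O(R)$, and (10) gives $\mathrm{MSPBE}(\hat w)=\tilde O(LR^2/m)$.

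Next write
$$b-A\hat w=u(\hat w)/m+\mathbb E[1_{G^c}\,e\,\delta(\hat w)].$$
The last term has $C^{-1}$-norm at most $p\sqrt L\,(R+\sqrt L\,\|\hat w-w^\star\|_{\Sigma_z})=\tilde O(dLR/m)$. This gives $\mathrm{MSPBE}(\hat w)=\tilde O(dR^2/m)$ when $m\ge dL^2$.

If instead $m\ge4L/\rho^2$, then (10) gives
$$\rho\|\Delta\|_{\Sigma_z}\le\|A\Delta\|_{C^{-1}}\le2\|\hat A\Delta\|_{C^{-1}}\quad\text{for all }\Delta,\tag{11}$$
and the same rate follows. This proves part 1.

For part 2, the gap lets us condition on $w_0$. By part 1, (10) and (11), both $w_0$ and $w_{\rm LSTD}$ are within $\tilde O(R\sqrt{d/m}/\rho)$ of $w^\star$ in the $\Sigma_z$-norm. For the warm start, therefore,
$$R(w_{\rm LSTD})=\max_t|z_t^\top(w_0-w_{\rm LSTD})|=\tilde O\big(R\sqrt{Ld/m}/\rho\big).$$
Apply Theorem 1 with $w=w_{\rm LSTD}$, and then (11). ∎

## Appendix B: Algorithmic details

**Solves.** Every matrix we invert is a multiple of $I$ plus the Gram matrix of $\tilde O(\bar k)$ stored rows, and every right-hand side is in its range. Conjugate gradients started at zero returns the pseudoinverse solution in $\tilde O(\bar k)$ iterations. Each iteration costs $\tilde O(d+\bar ks)$, and the method needs $O(d)$ extra storage.

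**Leverage estimates.** For $K=X^\top X$ and $v$ in its range, $\|v\|^2_{K^\dagger}=\|XK^\dagger v\|^2$. Following Spielman and Srivastava (2011), draw a standard Gaussian matrix $J$ with $\ell$ rows, store $JXK^\dagger$, and set $\operatorname{est}(v;K)=\|JXK^\dagger v\|^2/\ell$. Vectors outside the range are detected almost surely by testing against a Gaussian vector projected onto the null space. They receive the value $\infty$. A sketch takes $O(\ell)$ solves, and a query costs $O(s\ell)$.

Each sketch uses fresh randomness, so w.h.p. it is within a factor $2$ on all $n$ transitions. In the analysis we replace $\operatorname{est}$ by the exact value wherever it is less accurate than that. W.h.p. this does not change the run.

**Step 1.** Start with $K=\eta mI$ and $G=\emptyset$, and perform $\ell$ rounds of $m$ draws. If a round contains at least $20k$ draws outside $G$, add the first $20k$ to the core. Then add $\{v:\operatorname{est}(v;K)\le1/2\}$ to $G$. The set $G$ is stored as at most $\ell$ sketches.

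**Lemma 2.** *W.h.p., (2) holds.*

*Proof.* The first claim holds because $K$ only grows. For the second, let $p_0=80k\ell/m$, and suppose a round starts with $p>p_0$. By the Chernoff bound, it finds $20k$ draws outside $G$ except with probability $e^{-\ell}$.

Consider the first $20k$ such draws in an unending sequence, and one more, $v_0$. They are independent and identically distributed. Let $X$ be their Gram matrix. Their leverages with respect to $\eta mI+X$ sum to $\operatorname{tr}(X(\eta mI+X)^\dagger)$, whose expectation is at most $k$. This is immediate when $k=2d+1$. For $\eta>0$ it follows from Jensen's inequality, since $\mathbb EX\preceq(20k+1)\Sigma/p\preceq m\Sigma$.

By symmetry and Markov's inequality, $v_0$ has leverage at most $1/5$ with probability at least $3/4$. In that case $4v_0v_0^\top\preceq\eta mI+X-v_0v_0^\top$, so $v_0$ passes the new gate if the round completes. Thus the new value of $p$ has expectation at most $(1/4+e^{-\ell})p\le p/2$.

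Since $p$ never increases, after $\ell$ rounds $\mathbb E[p\,1\{p>p_0\}]\le2^{-\ell}$. So $\Pr(p>p_0)\le m2^{-\ell}$. ∎

**Step 2.** Apply the next lemma to $a=1_Ge$ with $K'=K_e$, and then to $a=1_G\sqrt\omega\,\zeta$ with $K'=K_\zeta$. In both cases $aa^\top\preceq K'$.

**Lemma 3.** *Using $O(m\ell)$ draws and $\tilde O(1)$ solves, and holding $O(k\ell)$ draws at a time, we can w.h.p. find weights with $K'+\sum_ic_ia_ia_i^\top\approx K'+m\mathbb E[aa^\top]$.*

*Proof.* For $0\le j\le\lceil\log_2m\rceil$ let $m_j=m2^{j-\lceil\log_2m\rceil}$ and $W_j=K'+m_j\mathbb E[aa^\top]$. Since $m_0\le1$, the matrix $\tilde W_0=K'$ satisfies $\tilde W_0\approx W_0$.

Given $\tilde W_{j-1}\approx W_{j-1}$, put $\pi(a)=\min(1,4\operatorname{est}(a;\tilde W_{j-1}))$. Since $W_{j-1}\preceq W_j\preceq2W_{j-1}$ and $aa^\top\preceq W_j$,
$$\|a\|^2_{W_j^\dagger}\le\pi(a)\le32\|a\|^2_{W_j^\dagger}.$$
Read $N_j=\lceil m_j\ell\rceil$ draws. Keep each with probability $\pi(a)$ and weight $m_j/(N_j\pi(a))$. Add the kept terms to $K'$ to form $\tilde W_j$, and discard the previous level.

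The matrix $X=1_{\rm kept}W_j^{\dagger/2}aa^\top W_j^{\dagger/2}/\pi(a)$ has $\|X\|\le1$ and $\mathbb EX^2\preceq\mathbb EX\preceq I/m_j$. So (4) gives $\tilde W_j\approx W_j$.

By the choice of $k$ and $K'\succeq\eta mI$, we have $m_j\mathbb E\|a\|^2_{W_j^\dagger}\le k$. The expected number of kept draws is therefore at most $64k\ell$, and the Chernoff bound finishes the proof. ∎

**Step 3.** By (7), $D$ contains $\tilde O(\tau k)$ transitions outside $G$. If there are at most $d$, keep them all. Otherwise use row sampling (Spielman and Srivastava 2011; Cohen et al. 2015). Keep each row independently with probability $\min(1,c\ell\epsilon^{-2}\operatorname{est})$, for an absolute constant $c$, and reweight it by the inverse probability. W.h.p. this leaves $O(d\ell/\epsilon^2)$ rows and preserves the Gram matrix within $1\pm\epsilon$. Applying it with $\epsilon=1/\ell$ along a binary merge tree produces $H$. The process holds $\tilde O(\bar k)$ rows and uses $\tilde O(1+\tau k/d)$ solves.

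**Total cost.** BTD holds $\tilde O(\bar k)$ transitions and $\tilde O(1)$ vectors of length $O(d)$. A transition can be held as $O(s)$ numbers, or as the raw observations from which its features are recomputed. Each step of the stream costs $\tilde O(s)$. There are $\tilde O(\sqrt{m/k}+\tau k/d)$ solves. Since $\bar k\le\min(\tau k,d)$ and $\tau k\le n$, together they cost $\tilde O\big(\sqrt{n\tau k}\,(d+\bar ks)\big)$. This gives the bounds in Theorem 1.
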